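\documentclass[conference, 9pt]{IEEEtran}

\usepackage{amsmath,amsfonts,amssymb}

\newtheorem{defn}{Definition}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{On Secure Sampling by Rational Players: Public Polite Talk Is Decidable for Two Players and Undecidable for Three}
\author{Claude}
\date{Autonomous unpublished manuscript}


\maketitle

\begin{abstract}
Players who lack a trusted mediator may try to sample a correlated equilibrium by talking, using a protocol from which no single player gains by deviating. Wang, Rane and Ishwar called this secure sampling by rational players. We ask which distributions can be sampled in this way, in finite games of complete information where all messages are public and the players speak in turn (``polite talk''). For two players, we give an exact answer in the form of a finite linear program. For three or more, we show that no algorithm can give the answer. For each $n \geq 3$ there is one fixed $n$-player game, with a continuum of Nash equilibria, in which it is undecidable whether a given mixture of Nash equilibria can be sampled. This holds whether protocols have bounded length, terminate almost surely, or are allowed a vanishing error. For $n \geq 6$, it is undecidable even whether polite talk can give every player at least a given payoff, a question that for two players is settled by the Nash equilibria alone.
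\end{abstract}

\begin{IEEEkeywords} game theory, secure sampling, polite talk, undecidability \end{IEEEkeywords}

\section{Introduction}

Game theory and cryptography offer two standards for replacing a trusted mediator by a conversation. The cryptographic standard protects against \emph{malicious} parties, who may do anything. The game-theoretic standard protects only against \emph{rational} players, who deviate when it pays. Under computational assumptions, two players can dispense with the mediator of a correlated equilibrium~\cite{DHR}. So can larger groups of unbounded players who have private channels~\cite{Barany,ADGH,Kuwahara}. When the players are unbounded and everything said is heard by all, much less is possible, and it matters whether they can speak simultaneously (``cheap talk'') or must take turns (``polite talk'').

Wang, Rane and Ishwar~\cite{WRI} determined the distributions that two malicious parties can sample under either kind of talk. They then defined secure sampling by rational players and observed that it allows more distributions. They did not determine which ones, and compared payoffs instead, using the results of Aumann and Hart~\cite{AH03}. For cheap talk, the feasible distributions are simply the mixtures of Nash equilibria. For polite talk, every random choice must be left to one player, who has to be indifferent to its result, and it is much less clear what a long chain of such choices can produce.

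This work addresses that question for finite games of complete information, with public messages and unilateral deviations. For two players, feasibility is equivalent to the solvability of an explicit linear program (Thm.~\ref{thm:two}). For three or more players, it is undecidable, already in one fixed game (Thm.~\ref{thm:three}). For six or more, the same is true of the question whether a payoff vector can be matched or exceeded (Thm.~\ref{thm:six}). The games in the last two results have a continuum of Nash equilibria.

Undecidability of equilibrium problems is known for stochastic games~\cite{UW}, where a machine can be built into the state graph. Our games have no states and no private information, and the players may organize their conversation as they like. We show that the target distribution alone can force the conversation to carry out a computation. One moment of the target restricts each player to moving a single coordinate of a martingale. A second moment turns one coordinate into a switch and the other two into registers.

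Several of our tools are borrowed. The analysis of conversations by martingales and biconvex functions is due to Aumann and Hart~\cite{AH86,AH03}. Jensen inequalities and quadratic test functions for a cone of directions are standard in the calculus of variations~\cite{Tartar,Pedregal}. Our two-player result uses the grid method of Matou\v{s}ek and Plech\'a\v{c}~\cite{MP}. The closest work in that direction is by Basu et al.~\cite{BKMN}, who prove that related hulls of \emph{finite} sets, generated in finitely many steps, are semi-algebraic; see also~\cite{PSSZ}. Encoding polynomial systems in three-player games follows Datta~\cite{Datta}, and encoding machines in maps of an interval follows~\cite{Conway,KPS}.

Sec.~\ref{sec:prelims} fixes the model and collects background. Sec.~\ref{sec:main} proves a necessary condition for any number of players, and then treats two players, three or more players, and payoffs.

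\section{Preliminaries}
\label{sec:prelims}

\subsection{Games and Equilibria}

A game has $n$ players, a finite action set for each, and utility functions $u_1,\ldots,u_n$ on the action profiles, with values in $\Q$. For a distribution $P$ on action profiles, $u(P) \in \R^n$ denotes the vector of expected utilities. We identify a mixed-strategy Nash equilibrium with the product distribution that it induces.

Let $\cM$ denote the convex hull of the Nash equilibria. Every member of $\cM$ is a correlated equilibrium. By Carath\'eodory's theorem, $\cM$ is described by a first-order formula over the reals, so membership of a vector with entries in $\Q$ is decidable~\cite{Tarski}.

\subsection{Secure Sampling Protocols}

In a \emph{polite talk protocol}, the players have independent private randomness and unlimited computing power. In each round, the transcript so far determines whether the talk is over and, if it is not, which single player speaks. The speaker announces to everyone a message from a countable alphabet\footnote{In the protocols that we construct, a missing message, or one that an honest speaker would never send at that point, is replaced by a fixed message that an honest speaker could send.}. When the talk is over, each player outputs an action. We require termination with probability one whenever at most one player deviates. For two players, this is the requirement of~\cite{WRI}, and the case $\epsilon = 0$ below is their definition.

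\begin{defn} \label{def:secure} (cf.~\cite{WRI})
A protocol for sampling $P$ is \emph{$\epsilon$-secure against rational players} if, and only if:
\begin{enumerate}
\item When all players are honest, the distribution of the outputs is within total variation distance $\epsilon$ of $P$.
\item When only player $i$ deviates, in messages, action or both, the expected utility of player $i$ is at most $u_i(P) + \epsilon$.
\end{enumerate}
\end{defn}

For a given game, let $\cR$ be the set of distributions that have a $0$-secure polite talk protocol. Let $\cR_b$ be the set of those that have one with a bounded number of rounds, and $\cR_a$ the set of those that have an $\epsilon$-secure one for every $\epsilon > 0$. Thus $\cR_b \subseteq \cR \subseteq \cR_a$.

A transcript occurs exactly when the randomness of each player is consistent with it. Hence the players remain independent given the transcript. An honest player can therefore be described by the conditional distribution of the next message, or of the final action, given the transcript. In particular, every complete transcript determines a product distribution on action profiles.

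\subsection{Background Results}

With polite talk, two malicious parties can securely sample only independent outputs~\cite{WRI}. With public cheap talk, rational players can sample exactly the members of $\cM$ (cf.~\cite{AH03}). Indeed, the product distribution determined by the transcript must be a Nash equilibrium, and a jointly controlled lottery can select among these with any weights.

The computational power of piecewise rational maps of an interval was shown in~\cite{KPS}. We prove the version that we need, using the arithmetic encoding of~\cite{Conway}.

\begin{lem} \label{lem:map} (cf.~\cite{Conway,KPS})
There exist
\begin{itemize}
\item disjoint sets $\cD, \cD_+ \subseteq [0,1] \cup [2,3] \cup [4,5]$, each a finite union of disjoint closed intervals with endpoints in $\Q$, with $\cD_+ \cap [4,5] \neq \emptyset$,
\item a map $F: \cD \to [0,5]$ that is, on each interval, a rational function over $\Q$ without poles, and
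\item a computable sequence $\xi_0(k) \in \Q \cap (0,1)$ tending to $0$,
\end{itemize}
with the following properties.
\begin{enumerate}
\item $F$ sends the parts of $\cD$ in $[0,1]$, $[2,3]$ and $[4,5]$ into $[2,3]$, $[4,5]$ and $[0,1]$, respectively.
\item Call $k$ \emph{accepted} if the orbit $\xi_{t+1} = F(\xi_t)$ of $\xi_0(k)$ reaches $\cD_+$, and \emph{rejected} if it reaches a point outside $\cD \cup \cD_+$. Then no decidable set contains every accepted $k$ and no rejected $k$.
\end{enumerate}
\end{lem}

\begin{IEEEproof}
Fix a register machine, with an accepting and a rejecting halting state, whose accepted and rejected inputs are recursively inseparable. Assign distinct primes to its states and registers, and let $J$ be their product. Encode a configuration by the integer $N \geq 2$ obtained by multiplying the prime of the state by the primes of the registers, each raised to its content. The residue $\rho = N \bmod J$ determines the state and the empty registers. Hence, in a non-halting state, one step multiplies $N$ by a positive number $a_\rho \in \Q$.

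Define a partial map on $[0,\infty]$ by $w \mapsto w - J$ on $[J,\infty]$ and, for each non-halting residue $\rho$, by
\[
\rho + t \mapsto a_\rho/t + t/a_\rho, \qquad 0 \leq t \leq 1/2.
\]
Its iterates take $N + 1/N$ down to $\rho + 1/N$ and then to $N' + 1/N'$, where $N' = a_\rho N$. Declare $[\rho, \rho + 1/2]$ accepting when $\rho$ indicates the accepting state.

In the coordinate $\xi = 1/(1+w) \in [0,1]$, the pieces become $\xi/(1 - J\xi)$ and $a_\rho t/(a_\rho^2 + a_\rho t + t^2)$ with $t = 1/\xi - 1 - \rho$. These have no poles on their intervals. Take three copies of $[0,1]$, translated by $0$, $2$ and $4$, and let each step also advance cyclically to the next copy. Finally, let $\xi_0(k) = 1/(1 + N + 1/N)$, where $N$ encodes the initial configuration on input $k$.
\end{IEEEproof}

\section{Main Results}
\label{sec:main}

In a secure protocol, the expected payoff vector given the transcript is a martingale in which no player moves their own coordinate. We first turn this observation into inequalities that survive a vanishing error. For two players, these inequalities reduce to a finite system and are also sufficient. For three players, they are strong enough to detect that a machine rejects its input.

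\subsection{A Necessary Condition for Polite Talk}

Write $\psi''(v;d)$ for the second derivative of $\psi$ at $v$ in the direction $d$. A function on a box (a product of compact intervals) is \emph{separately convex} if it is convex in each coordinate when the others are fixed.

\begin{defn} \label{def:polite}
Let $V$ be a bounded random vector in $\R^n$, and let $C$ be the convex hull of its support. A \emph{move} is a pair $(v,d)$, where $v \in C$ and $d$ is a unit vector with at least one zero coordinate. A smooth $\psi: \R^n \to \R$ is \emph{admissible} if $\psi''(v;d) \geq 0$ for every move.
\begin{enumerate}
\item $V$ is \emph{polite} if $E[\psi(V)] \geq \psi(E[V])$ for every admissible $\psi$.
\item $V$ is a \emph{laminate} if the same inequality holds for every continuous separately convex function on a box containing $C$.
\end{enumerate}
\end{defn}

To verify the second property, it suffices to test smooth functions on $\R^n$ whose pure second partial derivatives are nonnegative on the box\footnote{Dilate the given function slightly about the center of the box, mollify it, and multiply by a cutoff. This approximates it uniformly on the box. If a side of the box has length zero, first extend the function constantly in that direction.}. In particular, every polite vector in $\R^2$ is a laminate.

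\begin{lem} \label{lem:necessary}
If $P \in \cR_a$, then there is a random Nash equilibrium $\sigma$ such that $E[\sigma] = P$ and $u(\sigma)$ is polite. In particular, $\cR_a \subseteq \cM$.
\end{lem}

\begin{IEEEproof}
Rescale the utilities to lie in $[0,1]$, which affects neither the hypothesis nor the conclusion. Fix an $\epsilon$-secure protocol. No deviation gains more than $2\epsilon$ over honest play. In an honest execution, let $\sigma_\epsilon$ be the product distribution determined by the complete transcript, and let $v_t$ be the expectation of $u(\sigma_\epsilon)$ given the first $t$ messages. Put $\Delta_t = v_t - v_{t-1}$, and let $i(t)$ be the speaker in round $t$. Sums over $t$ run over the rounds that take place.

We first show that speakers barely move their own payoffs. Fix $i$, let
\[
M_t = \sum_{s \leq t,\; i(s) = i} \Delta_{s,i},
\]
and let $\tau \leq \infty$ be the first time that $|M_t| \geq 1$. Then $L_t = 1 + M_{t \wedge \tau}/3$ is a bounded positive martingale that changes only when $i$ speaks. Player $i$ can deviate by multiplying the honest probability of each message by $L_t/L_{t-1}$, and finally acting as an honest player would given the transcript. This gives the transcript the density $L_\infty$ with respect to its honest distribution. By orthogonality of martingale increments, the gain is
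\[
E[(L_\infty - 1) v_{\infty,i}] = E[M_\tau^2]/3.
\]
Hence $E[M_\tau^2] \leq 6\epsilon$ and $\Pr(\tau < \infty) \leq 6\epsilon$. The squared increments of $v_{t,i}$ after time $\tau$ have expected sum at most $\Pr(\tau < \infty)$. Summing over the players gives
\begin{equation} \label{eqn:own}
E \sum_t \Delta_{t,i(t)}^2 \leq 12 n \epsilon.
\end{equation}

Let $\epsilon \to 0$ along a sequence for which $\sigma_\epsilon$ converges in distribution to some $\sigma$. Then $E[\sigma] = P$. A player may talk honestly and then play a best reply to $\sigma_\epsilon$, and gains at most $2\epsilon$ in expectation by doing so. This gain is a continuous nonnegative function of $\sigma_\epsilon$. Hence $\sigma$ is almost surely a Nash equilibrium.

Let $\psi$ be admissible for $V = u(\sigma)$, and put $R = \sup_t \mathrm{dist}(v_t, C)$. The segment from $v_{t-1}$ to $v_t$ lies within distance $R$ of $C$. The Hessian of $\psi$ is bounded and Lipschitz on $[0,1]^n$. Compare it with the Hessian at a nearest point of $C$, and compare $\Delta_t$ with the vector obtained by setting its coordinate $i(t)$ to zero. Taylor's formula gives
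\begin{multline*}
\psi(v_t) - \psi(v_{t-1}) - \nabla\psi(v_{t-1}) \cdot \Delta_t \\
\geq -c_\psi \big( R |\Delta_t|^2 + |\Delta_{t,i(t)}| \, |\Delta_t| \big).
\end{multline*}
Put $S = \sum_t |\Delta_t|^2$. Summing over $t$ and using~(\ref{eqn:own}) and the Cauchy--Schwarz inequality, we obtain
\[
E[\psi(v_\infty)] - \psi(v_0) \geq -c_\psi \big( \|R\|_2 \|S\|_2 + \sqrt{12 n \epsilon E[S]} \big).
\]
By Burkholder's square function inequality~\cite{Burkholder}, $\|S\|_2$ is bounded by a constant that depends only on $n$. The distance from $v_t$ to the convex set $C$ is a submartingale, so Doob's inequality gives $\|R\|_2 \leq 2\|\mathrm{dist}(u(\sigma_\epsilon), C)\|_2 \to 0$. In the limit, $E[\psi(V)] \geq \psi(E[V])$.
\end{IEEEproof}

For $2 \leq m \leq n$, define the linear map $z: \R^n \to \R^m$ by the invertible system
\begin{equation} \label{eqn:coords}
v_i = \sum_{j \leq m,\; j \neq i} z_j, \qquad i = 1,\ldots,m.
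\end{equation}
Player $i$ is indifferent to changes of $z_i$, but also to many other changes. The first part of the next lemma uses one moment of $V$ to exclude the others.

\begin{lem} \label{lem:tight}
Let $V \in \R^n$ be polite.
\begin{enumerate}
\item Let $\Theta$ be admissible, with $E[\Theta(V)] = \Theta(E[V])$. Suppose that $z(d)$ has at most one nonzero coordinate for every move with $\Theta''(v;d) = 0$. Then $z(V)$ is a laminate.
\item If $V_n = V_1$ almost surely, then $(V_1,\ldots,V_{n-1})$ is polite.
\end{enumerate}
\end{lem}

\begin{IEEEproof}
We use the following consequence of the compactness of the set of moves. If $a$ and $b$ are continuous functions on this set, $b \geq 0$, and $a > 0$ wherever $b = 0$, then $a + \Lambda b > 0$ for all large $\Lambda$.

For the first part, let $g$ be smooth, with nonnegative pure second partial derivatives on a box containing $z(C)$, and let $\eta > 0$. On every move with $\Theta'' = 0$, the second derivative of $g(z(v)) + \eta|v|^2$ is at least $2\eta$. Hence $g(z(v)) + \eta|v|^2 + \Lambda\Theta(v)$ is admissible for large $\Lambda$. Apply Defn.~\ref{def:polite} to this function, cancel the terms in $\Theta$, and let $\eta \to 0$.

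For the second part, let $\psi$ be admissible for $(V_1,\ldots,V_{n-1})$. In a move with $d_n = d_1$, the vector $(d_1,\ldots,d_{n-1})$ has a zero coordinate. Hence $\psi(v_1,\ldots,v_{n-1}) + \eta|v|^2 + \Lambda(v_n - v_1)^2$ is admissible for large $\Lambda$, and we conclude in the same way.
\end{IEEEproof}

Our functions $\Theta$ will be built from
\[
Q(z) = -\sum_{j < l} z_j z_l = \frac{1}{2}|z|^2 - \frac{1}{2}\Big(\sum_j z_j\Big)^2,
\]
which is affine in each $z_j$. If $d_i = 0$ for some $i \leq m$, then $\sum_j z_j(d) = z_i(d)$ by~(\ref{eqn:coords}), and therefore
\begin{equation} \label{eqn:Q}
(Q \circ z)''(v;d) = \sum_{j \neq i} z_j(d)^2.
\end{equation}

\subsection{Rational Protocols for Two Players}

Call the players Alice and Bob. Given nonempty sets $S$ and $T$ of their respective actions, let $\mathcal{X}_{S,T}$ be the polytope of Alice's mixed actions on $S$ to which every action in $T$ is a best reply. Define $\mathcal{Y}_{S,T}$ symmetrically for Bob. The set of Nash equilibria is the union of the products $\mathcal{X}_{S,T} \times \mathcal{Y}_{S,T}$. On each product, $u_1$ is an affine function of Bob's mixed action alone, and $u_2$ is an affine function of Alice's alone. Let $\mathcal{E}$ be the finite, computable set of equilibria that are vertices of these products.

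Consider the grid $\Gamma = u_1(\mathcal{E}) \times u_2(\mathcal{E})$. We use the following distributions on $\Gamma$.
\begin{itemize}
\item $\delta_\gamma$ is the point mass at $\gamma$.
\item $A_\gamma$ has mean $\gamma$ and is supported on the two neighbors of $\gamma$ that have the same first coordinate, when both exist.
\item $B_\gamma$ is defined likewise, with the same second coordinate.
\item For $v$ in the rectangle spanned by $\Gamma$, $I_v$ is the product distribution with mean $v$ on the corners of a grid cell containing $v$.
\end{itemize}

\begin{thm} \label{thm:two}
In every two-player game, $\cR = \cR_a$. A distribution $P$ belongs to this set if, and only if, there exist a distribution $\mu$ on $\mathcal{E}$ and numbers $s_\gamma, t_\gamma \geq 0$ such that $\sum_{e} \mu(e) e = P$ and
\begin{multline} \label{eqn:LP}
\sum_{e \in \mathcal{E}} \mu(e) \delta_{u(e)} = I_{u(P)} + \sum_\gamma s_\gamma (A_\gamma - \delta_\gamma) \\ + \sum_\gamma t_\gamma (B_\gamma - \delta_\gamma),
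\end{multline}
where $s_\gamma$ (respectively, $t_\gamma$) is zero if $A_\gamma$ (respectively, $B_\gamma$) is undefined. This is a finite linear program, so membership is decidable for $P$ with entries in $\Q$.
\end{thm}

\begin{IEEEproof}
For the converse (``only if'') direction, let $P \in \cR_a$ and take $\sigma$ from Lem.~\ref{lem:necessary}. Given $\sigma$, take the first product $\mathcal{X}_{S,T} \times \mathcal{Y}_{S,T}$ that contains it. Replace the two mixed actions by independent random vertices with the same means. This yields a random $e \in \mathcal{E}$ with mean $P$, whose distribution we call $\mu$. Given $\sigma$, the vector $u(e)$ has independent coordinates and mean $u(\sigma)$. Since $u(\sigma)$ is a laminate, every continuous separately convex $g$ on the rectangle satisfies
\begin{equation} \label{eqn:jensen}
E[g(u(e))] \geq E[g(u(\sigma))] \geq g(u(P)).
\end{equation}
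Suppose that~(\ref{eqn:LP}) has no solution for this $\mu$. By Farkas' lemma, there is a function $g$ on $\Gamma$ whose means under $A_\gamma$ and $B_\gamma$ are at least $g(\gamma)$, and whose mean under $I_{u(P)}$ exceeds $E[g(u(e))]$. Extend $g$ to the rectangle by letting $g(v)$ be its mean under $I_v$. The extension is convex along every grid line and interpolates linearly between adjacent grid lines. It is therefore continuous and separately convex, which contradicts~(\ref{eqn:jensen}).

For the achievability (``if'') direction, let $\nu$ be the left side of~(\ref{eqn:LP}), and put $w_\gamma = \nu(\gamma) + s_\gamma + t_\gamma$. Define a Markov chain on $\{\gamma : w_\gamma > 0\}$ with initial distribution $I_{u(P)}$. At $\gamma$, it stops, takes a step according to $A_\gamma$, or takes a step according to $B_\gamma$, with probabilities proportional to $\nu(\gamma)$, $s_\gamma$ and $t_\gamma$. If $\mathsf{T}$ is its substochastic transition matrix, then~(\ref{eqn:LP}) reads
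\[
w = I_{u(P)} + w\mathsf{T},
\]
which also shows that the chain stays where $w > 0$. From any state, the chain is a bounded martingale whose steps are no shorter than the smallest grid spacing. It therefore stops almost surely, and $\mathsf{T}^k \to 0$. Thus $w = \sum_{k \geq 0} I_{u(P)} \mathsf{T}^k$ counts the expected visits, and the stopping point has distribution $\nu$. On stopping at $\gamma$, draw $e$ from $\mu$ conditioned on $u(e) = \gamma$. Then $e$ has distribution $\mu$.

The players run this chain as follows. Alice draws and announces the second coordinate of the initial point, and Bob then does the same for the first. Alice privately runs the chain until it stops or calls for a $B$-step. She announces the current point, together with $e$ if it has stopped. If it has not, Bob takes the pending step, runs the chain until it stops or calls for an $A$-step, and announces the result in the same way. They alternate until some $e$ is announced, and then play $e$. The honest outcome is $P$.

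Suppose that Bob is honest. No valid message of Alice changes the first coordinate, so that coordinate is a bounded martingale whatever she does. Each of Bob's turns in the chain contains at least one step, and so adds at least a fixed positive amount to its variance. The expected number of rounds is therefore finite, and $E[u_1(e)] = u_1(P)$. Since $e$ is a Nash equilibrium, no final action gives Alice more than $u_1(e)$. The case of an honest Alice is symmetric. Hence $P \in \cR$.
\end{IEEEproof}

\subsection{Martingales That Run a Machine}

We now embed the map of Lem.~\ref{lem:map} in a martingale that changes one coordinate at a time. Fix $r \in \{1,2\}$ and let $m = 2r+1$. The case $r = 1$ will serve for distributions, and the case $r = 2$ for payoffs. Write points of $\R^m$ as $z = (c,x,y)$ with $x, y \in \R^r$. The vectors $x$ and $y$ are registers, each meant to hold $r$ copies of a number, and $c$ is a switch that selects the register that may be overwritten. The \emph{mirror image} of $(c,x,y)$ is $(1-c,y,x)$.

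Extend $F$ to a smooth function on $\R$, and put
\[
\Psi(x,y) = \sum_{j=1}^r (y_j - F(x_1))^2 .
\]
Fix $\delta \in \Q \cap (0,1)$ such that $2\delta\, |\partial^2\Psi/\partial x_1^2| \leq 1$ on $[-1,6]^{2r}$, and let $\cZ = [-\delta, 1+\delta] \times [-1,6]^{2r}$. Let $b(\xi) = -1$ for $3/2 < \xi < 7/2$, and $b(\xi) = 6$ otherwise. With $\one = (1,\ldots,1) \in \R^r$, let $\cK$ be the compact set that consists of the following points of $\cZ$ and their mirror images:
\begin{enumerate}
\item[(a)] $(0, \xi\one, y)$, where $\xi \in \cD$ and $y_j = b(\xi)$ for some $j$;
\item[(b)] $(-\delta, \xi\one, F(\xi)\one)$, where $\xi \in \cD$;
\item[(c)] $(0, \xi\one, y)$, where $\xi \in \cD_+$.
\end{enumerate}
Let $q(x) = x_1^2$ if $r = 1$, and $q(x) = (x_1 - x_2)^2$ if $r = 2$. Define
\[
f(c,x,y) = (1-c)\, q(x) + c\, q(y).
\]
Finally, fix $\xi_* \in \Q \cap \cD_+ \cap [4,5]$ and any $\theta \in \Q \cap (0,1)$, and put
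\[
z^k = (\theta,\; \xi_0(k)\one,\; \xi_*\one).
\]
The set $\cK$ depends on neither $\theta$ nor $k$. When $r = 2$, the function $f$ vanishes on $\cK$ and at $z^k$.

\begin{lem} \label{lem:run}
If $k$ is not rejected, then there is a martingale in $\cZ \cap \Q^m$ that starts at $z^k$ and ends in $\cK$. Each step has two outcomes and changes one coordinate, and $f$ is affine along it. The process ends almost surely, even if the outcomes of all steps in one coordinate are chosen adversarially. If $k$ is accepted, the number of steps is bounded.
\end{lem}

\begin{IEEEproof}
We specify the two outcomes of each step, and the martingale property determines their probabilities. First move $c$ to $0$ or $1$. At $c = 1$, we are at the mirror image of a point of type~(c), and we stop. Otherwise, putting $\xi_{-1} = \xi_*$, we are at $(0, \xi_t\one, \xi_{t-1}\one)$ with $t = 0$.

At such a point, stop if $\xi_t \in \cD_+$. Otherwise $\xi_t \in \cD$. By the first property in Lem.~\ref{lem:map}, $\xi_{t-1}$ lies strictly between $b(\xi_t)$ and $\xi_{t+1}$, and $|\xi_{t+1} - \xi_{t-1}| \geq 1$. For $j = 1,\ldots,r$ in turn, move $y_j$ to $\xi_{t+1}$ or to $b(\xi_t)$. In the latter case, stop at a point of type~(a). Then move $c$ to $1$ or to $-\delta$. In the latter case, stop at a point of type~(b). If the process has not stopped, it is at the mirror image of $(0, \xi_{t+1}\one, \xi_t\one)$, and it continues symmetrically.

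The function $f$ is affine in $c$, does not depend on $y$ when $c = 0$, and does not depend on $x$ when $c = 1$. Every cycle has steps in at least two different coordinates, and each of these steps stops the process with probability at least $1/6$. The remaining claims follow.
\end{IEEEproof}

The next lemma is the heart of the argument. It says that no other process can do better than this one.

\begin{lem} \label{lem:reject}
If $k$ is rejected, then there is no laminate $Z$ with values in $\cK$ such that $E[Z] = z^k$ and $E[f(Z)] = f(z^k)$.
\end{lem}

\begin{IEEEproof}
With $a^+ = \max(a,0)$, define
\[
\tilde f = f + 2(-c)^+ \Psi(x,y) + 2(c-1)^+ \Psi(y,x).
\]
This function equals $f$ on $\cK$ and at $z^k$, and it is convex in $c$ because $\Psi \geq 0$. On $\cZ$, its second derivative in $x_j$ equals $2(1-c)$ for $0 \leq c \leq 1$, and $2(1-c) + 4(c-1)$ for $c > 1$. For $c < 0$, it is at least $2(1-c) - 1$ by the choice of $\delta$. Together with mirror symmetry, this gives
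\begin{equation} \label{eqn:locks}
\frac{\partial^2 \tilde f}{\partial x_j^2} \geq |1-c|, \qquad \frac{\partial^2 \tilde f}{\partial y_j^2} \geq |c| \qquad \text{on } \cZ.
\end{equation}

Let $\xi_0,\ldots,\xi_T$ be the orbit of $\xi_0(k)$, with $\xi_T \notin \cD \cup \cD_+$. For $t = T, T-1, \ldots, 0$, choose a smooth $\beta_t: \R \to [0,1]$ that equals $1$ near $\xi_t$ and whose support avoids $\cD_+ \cup \{3/2, 7/2\}$. We take the supports so small that $\beta_T$ vanishes on $\cD$, and $\beta_{t+1} \circ F = 1$ on the support of $\beta_t$ for $t < T$. Put $\kappa = 72/\delta$ and $\alpha = \sum_{t=0}^T \kappa^t \beta_t$. Then $\alpha \geq 0$, $\alpha(\xi_0) > 0$, and $\alpha = 0$ on $\cD_+$. For $\xi \in \cD$,
\begin{equation} \label{eqn:growth}
\alpha(F(\xi)) \geq \sum_{t < T} \kappa^{t+1} \beta_t(\xi) = \kappa\, \alpha(\xi).
\end{equation}
Define the mirror-symmetric function
\[
h = (1-c)\, \alpha(x_1) \prod_j |y_j - b(x_1)| + c\, \alpha(y_1) \prod_j |x_j - b(y_1)|.
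\]
Since $b$ takes only the values $-1$ and $6$, the first product is affine in each $y_j$ on $\cZ$, and the second is affine in each $x_j$. Since $\alpha$ vanishes near the jumps of $b$, the function $h$ is smooth on $\cZ$. It is affine in $c$, and for some constant $\Lambda > 0$,
\[
\Big|\frac{\partial^2 h}{\partial x_j^2}\Big| \leq \Lambda |1-c|, \qquad \Big|\frac{\partial^2 h}{\partial y_j^2}\Big| \leq \Lambda |c| \qquad \text{on } \cZ.
\]
By~(\ref{eqn:locks}), $\Lambda \tilde f + h$ is separately convex on $\cZ$. If $Z$ were as in the statement, the terms in $\tilde f$ would cancel from its Jensen inequality, leaving
\[
E[h(Z)] \geq h(z^k) > 0.
\]
However, $h$ vanishes at the points of types~(a) and~(c). At a point of type~(b), we have $|F(\xi) - b(\xi)| \leq 6$ and $|\xi - b(F(\xi))| \geq 1$, so~(\ref{eqn:growth}) gives
\[
h \leq (1+\delta)\, 6^r \alpha(\xi) - \delta\, \alpha(F(\xi)) \leq 0.
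\]
Thus $h \leq 0$ on $\cK$, which is a contradiction.
\end{IEEEproof}

\subsection{Rational Protocols for Three or More Players}

It remains to turn $\cK$ into a set of Nash equilibria. Call a nonempty compact set \emph{quadratic} if it is defined by finitely many non-strict polynomial inequalities over $\Q$ of degree at most two.

The set $\cK$ is a coordinate projection of a quadratic set $\cW$. Indeed, after clearing denominators, $\cK$ is a finite union of pieces defined by non-strict polynomial inequalities. Introduce a variable for every monomial in $z$ up to the degree needed, tied to earlier variables by a quadratic equation. This makes the inequalities linear. Then add variables $e_l$ with $e_l^2 = e_l$ and $\sum_l e_l = 1$, and multiply the inequalities of the $l$th piece by $e_l$. We may assume that $Q(z)$ and $f(z)$ are linear functions of $w \in \cW$. Every point of $\cK \cap \Q^m$ lifts to a point of $\cW$ with coordinates in $\Q$.

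\begin{lem} \label{lem:game} (cf.~\cite{Datta})
Let $\Omega$ be a quadratic set, let $n \geq 3$, and let $U_1,\ldots,U_n$ be polynomials over $\Q$ of degree at most two. There is an $n$-player game, with some actions marked \emph{regular} and with a single, regular action for each player $i > 3$, such that:
\begin{enumerate}
\item The Nash equilibria that use only regular actions form a family $\sigma(\omega)$, $\omega \in \Omega$, with $u_i(\sigma(\omega)) = U_i(\omega)$.
\item The entries of $\sigma(\omega)$ are polynomials in $\omega$ over $\Q$ of degree at most three. Every polynomial of degree at most two is a linear combination of them.
\item A Nash equilibrium in which some irregular action occurs with probability $\eta$ is within total variation distance $\eta$ of some $\sigma(\omega)$.
\end{enumerate}
\end{lem}

\begin{IEEEproof}
The regular actions of players $1$, $2$ and $3$ are the vertices of a simplex that contains $\Omega$, chosen with coordinates in $\Q$. We identify a distribution on these vertices with its mean. Let $\sigma(\omega)$ be the profile in which all three play $\omega$. Its entries are the products of three barycentric coordinates, which gives the second claim.

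For a polynomial $U$ of degree at most two, let $\hat U(\omega',\omega'')$ be affine in each argument and satisfy $\hat U(\omega,\omega) = U(\omega)$. Each player $i \leq 3$ receives $\hat U_i$, evaluated at the actions of the other two of the first three players. Each player $i > 3$ receives $\hat U_i$, evaluated at the actions of players $1$ and $2$. An expression evaluated at an irregular action counts as zero. These payments do not depend on the recipient's own action.

Write $\Omega = \{\omega : g_l(\omega) \leq 0 \text{ for all } l\}$. Each player $i \leq 3$ has one irregular action for each of the functions $\hat g_l(\omega',\omega'')$ and $\pm(\omega'_j - \omega''_j)$. It earns that function, evaluated at the actions of the other two, as a bonus. For $\omega \in \Omega$, no bonus has positive expectation under $\sigma(\omega)$, so $\sigma(\omega)$ is a Nash equilibrium.

Conversely, consider a Nash equilibrium with $\eta < 1$. Each of the three players uses a regular action with positive probability, so no bonus has positive expectation. Hence their means, conditioned on regular play, are equal and lie in $\Omega$. Conditioned on an event of probability $1 - \eta$, the equilibrium is thus some $\sigma(\omega)$. This proves the first and third claims, the case $\eta = 1$ being trivial.
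\end{IEEEproof}

One difficulty is left. The outcome of the process in Lem.~\ref{lem:run} depends on the whole computation, while the target distribution must be written down without running it. We therefore add equilibria whose only purpose is to cancel the traces that the computation leaves in the outcome.

\begin{thm} \label{thm:three}
For every $n \geq 3$, there is an $n$-player game for which no algorithm halts on every $P \in \cM$ with entries in $\Q$, accepts when $P \in \cR_b$, and rejects when $P \notin \cR_a$. In particular, membership in each of $\cR_b$, $\cR$ and $\cR_a$ is undecidable. Moreover, none of these three sets is semi-algebraic.
\end{thm}

\begin{IEEEproof}
First let $n = 3$ and $r = 1$. Write $\phi(z) = (z, Q(z), f(z)) \in \R^5$. For $w \in \cW$, write $\phi(w)$ for the value of $\phi$ at the projection of $w$; this is a linear function of $w$. Let $z_* = (1, 0, \xi_*) \in \cK$ and $\phi_* = \phi(z_*)$.

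\emph{The game.} Let $\Omega$ consist of all $\omega = (\tilde w, p, s, s')$ such that, for some $w \in \cW$,
\begin{gather*}
\tilde w = \pm(1,w), \qquad s = \pm 1, \\
p = s\,(\phi(w) - \phi_*), \qquad s' \in \{0, s\}.
\end{gather*}
This set is quadratic. To see this, homogenize the inequalities of $\cW$ to degree two using the leading coordinate $\tilde w_0$, multiply the equation for $p$ by $\tilde w_0$, and impose $\tilde w_0^2 = s^2 = 1$ and $s'(s' - s) = 0$.

Call $\omega$ \emph{active} if $s' = s$, and \emph{idle} if $s' = 0$. Let $Z(\omega) \in \cK$ be the projection of $w$ if $\omega$ is active, and $z_*$ if it is idle. In both cases,
\begin{equation} \label{eqn:report}
\phi(Z(\omega)) = \phi_* + s'p .
\end{equation}
Thus $Z(\omega)$ is given by polynomials of degree two. We apply Lem.~\ref{lem:game} with $U_i(\omega) = \sum_{j \neq i} Z_j(\omega)$, in agreement with~(\ref{eqn:coords}).

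\emph{The targets.} Let $H(w)$ list all monomials of degree two in $\tilde w$, and all monomials of degree two in $(p,s)$. Their values depend only on $w$, and not on the signs or on $s'$. Let $\mathcal{H}$ be the convex hull of the vectors $H(w)$, over all $w \in \cW$ with coordinates in $\Q$. Fix a point $H^\circ$ with coordinates in $\Q$ in the relative interior of this bounded set. There is an $\eta_0 > 0$ such that
\begin{equation} \label{eqn:slack}
H^\circ + \eta\,(H^\circ - H) \in \mathcal{H} \quad \text{for } H \in \overline{\mathcal{H}},\; 0 \leq \eta \leq \eta_0 .
\end{equation}
Fix $\theta$ with $(1-\theta)/\theta < \eta_0$, and put $\lambda_k = \theta(1 - \xi_0(k))$. After discarding finitely many $k$, we have $(1-\lambda_k)/\lambda_k \leq \eta_0$.

Define a linear functional $\mathsf{E}_k$ on the polynomials in $\omega$ of degree at most three by its values on monomials. Let $\mathsf{E}_k[1] = 1$, let the monomials listed in $H$ take the values $H^\circ$, let
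\[
\mathsf{E}_k[s'p] = \phi(z^k) - \phi_*, \qquad \mathsf{E}_k[s's] = \mathsf{E}_k[s'^2] = 1 - \lambda_k,
\]
and let all other monomials take the value $0$. The target is $P_k = \mathsf{E}_k[\sigma(\omega)]$, where $\mathsf{E}_k$ is applied to each entry. This vector is computable from $k$, has entries in $\Q$, and vanishes on profiles with an irregular action.

\emph{Achievability.} Suppose that $k$ is not rejected. The players run the martingale of Lem.~\ref{lem:run}, with player $i$ drawing and announcing every step in $z_i$. We add one step. If the first step leads to $(1, \xi_0(k), \xi_*)$, then player~$2$ moves $x$ to $0$ or $1$, preserving its mean. Both outcomes lie in $\cK$, and $f$ is constant along this step. We call the branch that ends in this way at $z_*$ the idle branch. It has probability $\lambda_k$.

On every other branch, fix a lift $w$ of the endpoint with coordinates in $\Q$. Let $H' \in \overline{\mathcal{H}}$ be the mean of $H(w)$ conditioned on these branches. On the idle branch, player~$1$ draws $w$ from a finitely supported distribution under which $H(w)$ has mean
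\[
H^\circ + \frac{1-\lambda_k}{\lambda_k}\,(H^\circ - H').
\]
Such a distribution exists by~(\ref{eqn:slack}). The overall mean of $H(w)$ is then $H^\circ$. Finally, player~$1$ draws the two signs independently and uniformly, and announces the resulting $\omega$, which is idle on the idle branch and active otherwise. The players play $\sigma(\omega)$.

The random signs give mean zero to every monomial that has odd degree in $\tilde w$ or in $(p,s,s')$. The nonconstant monomials of degree at most three that remain are those in $H$, together with $s'p$, $s's$ and $s'^2$. Since $\phi$ is affine along every step, $E[\phi(Z(\omega))] = \phi(z^k)$. By~(\ref{eqn:report}), the moments of $\omega$ therefore agree with $\mathsf{E}_k$, and the outcome is $P_k$.

If only player $i$ deviates, the protocol still ends almost surely, and the coordinates $z_j$ with $j \neq i$ remain bounded martingales. Their sum is the payoff of player $i$ in the final equilibrium, whichever valid $\omega$ is announced. Hence no deviation pays. Thus $P_k \in \cR$, and $P_k \in \cR_b$ if $k$ is accepted.

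\emph{Converse.} Suppose that $k$ is rejected and $P_k \in \cR_a$. The random equilibrium of Lem.~\ref{lem:necessary} has mean $P_k$, so it almost surely uses only regular actions. It is therefore $\sigma(\omega)$ for a random $\omega \in \Omega$. By the second part of Lem.~\ref{lem:game}, the moments of $\omega$ of degree at most two agree with $\mathsf{E}_k$. By~(\ref{eqn:report}), the vector $Z = Z(\omega) \in \cK$ satisfies
\[
E[Z] = z^k, \quad E[Q(Z)] = Q(z^k), \quad E[f(Z)] = f(z^k).
\]
By~(\ref{eqn:Q}), the first part of Lem.~\ref{lem:tight} applies with $\Theta = Q \circ z$. Hence $Z$ is a laminate, which contradicts Lem.~\ref{lem:reject}.

\emph{Conclusion.} Suppose that an algorithm as in the theorem exists. On input $k$, reject if $P_k \notin \cM$, which is decidable, and otherwise run the algorithm on $P_k$. With the finitely many discarded $k$ handled by a table, this separates the accepted $k$ from the rejected $k$, contrary to Lem.~\ref{lem:map}.

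Next, $P_k$ is a polynomial function of $\xi_0(k)$, which tends to $0$ from above. A semi-algebraic set therefore contains either all or none of the $P_k$ for large $k$. Since there are infinitely many accepted $k$ and infinitely many rejected $k$, none of $\cR_b$, $\cR$ and $\cR_a$ is semi-algebraic.

For $n > 3$, add players who have one action and the utility function of player~$1$. They stay silent in the protocol, and the second part of Lem.~\ref{lem:tight} removes them in the converse.
\end{IEEEproof}

Table~\ref{tab:results} compares Thm.~\ref{thm:two} and Thm.~\ref{thm:three} with the case of cheap talk.

\begin{table}
\centering
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{| r || c | c |}
\hline
 & {\bf Two Players} & {\bf Three or More Players} \\
\hline \hline
{\bf Cheap Talk} & $P \in \cM$ & $P \in \cM$ \\
\hline
{\bf Polite Talk} & linear program~(\ref{eqn:LP}) & undecidable \\
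\hline
\end{tabular}
\caption{Feasibility of Sampling by Rational Players with Public Messages}
\label{tab:results}
\end{table}

\subsection{Payoffs Attainable by Rational Players}

Players may care only about their payoffs, and not about the distribution that produces them. For two players, it was observed in~\cite{WRI} that polite talk then brings no advantage: any payoff vector that it attains is weakly dominated by a Nash payoff\footnote{This also follows from Lem.~\ref{lem:necessary}, by testing the separately convex functions $(v_1 - a_1)^+(v_2 - a_2)^+$ and using the compactness of the set of Nash payoffs.}. With three players this fails, since a player who is indifferent between two equilibria can toss a coin for the other two. Our last result shows that, for six or more players, no algorithm can say exactly how far the advantage extends. Inequalities between vectors are read coordinatewise.

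\begin{thm} \label{thm:six}
For every $n \geq 6$, there is an $n$-player game for which no algorithm halts on every $v \in \Q^n$, accepts when $u(P) = v$ for some $P \in \cR_b$, and rejects when no $P \in \cR_a$ satisfies $u(P) \geq v$.
\end{thm}

\begin{IEEEproof}
By the second part of Lem.~\ref{lem:tight}, it again suffices to treat $n = 6$. Let $r = 2$, so that $m = 5$. Apply Lem.~\ref{lem:game} to $\Omega = \cW$, with
\[
U_i = \sum_{j \neq i} z_j \quad (i \leq 5), \qquad U_6 = -Q(z) - L \sum_j z_j ,
\]
where $z$ is the projection of $w$. Subtract a penalty $M$ from the utility of player~$6$ whenever some irregular action is played. The integers $L$ and $M$ are chosen below. They affect neither the Nash equilibria nor the utilities of the first five players. With $z = z(v)$ as in~(\ref{eqn:coords}), put
\[
\Phi(v) = v_6 + Q(z) + L \sum_j z_j .
\]

Let $\cZ'$ be a box that contains $\cZ$ and the points $z(u(P))$ for all distributions $P$. Choose $L \geq 2$ so large that, whenever $z(v) \in \cZ'$, we have $|\nabla Q| \leq L/2$ and all partial derivatives of $\Phi$ in $v$ are positive. This is possible because $\sum_j z_j = (v_1 + \cdots + v_5)/4$.

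Without the penalty, $\Phi(u(\sigma))$ is a Lipschitz function of $\sigma$ that vanishes at every regular equilibrium. By the third part of Lem.~\ref{lem:game}, we can therefore choose $M$ so large that $\Phi(u(\sigma)) \leq 0$ for every Nash equilibrium $\sigma$, with equality only if $\sigma$ is regular.

Let $\Theta = e^\Phi$. For $z(v) \in \cZ'$ and a direction $d$, write $a = \nabla\Phi(v) \cdot d$ and $\zeta = z(d)$. Then
\[
e^{-\Phi(v)}\, \Theta''(v;d) = a^2 + |\zeta|^2 - \Big(\sum_j \zeta_j\Big)^2 .
\]
If $d_i = 0$ for some $i \leq 5$, this is at least $\sum_{j \neq i} \zeta_j^2$ by~(\ref{eqn:Q}). If $d_6 = 0$, then $a = \nabla Q \cdot \zeta + L\sum_j \zeta_j$, so that
\[
\Big(\sum_j \zeta_j\Big)^2 \leq \Big(\frac{|a|}{L} + \frac{|\zeta|}{2}\Big)^2 \leq a^2 + \frac{|\zeta|^2}{2},
\]
and the expression is at least $|\zeta|^2/2$. Hence $\Theta$ is admissible for every random payoff vector, and on a move with $\Theta'' = 0$, the vector $\zeta$ has at most one nonzero coordinate.

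Let $v^k$ be the value of $(U_1,\ldots,U_6)$ at $z = z^k$, so that $\Phi(v^k) = 0$. If $k$ is accepted, the first five players run the martingale of Lem.~\ref{lem:run}, with player $i$ moving $z_i$, and then play $\sigma(w)$ for a fixed lift $w$ of the endpoint. This protocol is bounded and secure for the same reasons as before, and player~$6$ has no choice to make. Every $U_i$ is affine in each $z_j$, so the expected payoff vector is $v^k$.

Now let $k$ be rejected, and suppose that $u(P) \geq v^k$ for some $P \in \cR_a$. Take $\sigma$ from Lem.~\ref{lem:necessary}. Then
\[
1 = \Theta(v^k) \leq \Theta(u(P)) \leq E[\Theta(u(\sigma))] \leq 1 ,
\]
so all three inequalities are equalities. The first gives $u(P) = v^k$, because $\Phi$ is strictly increasing. The third shows that $\sigma$ is almost surely regular, so that $Z = z(u(\sigma))$ lies in $\cK$. The second shows, by Lem.~\ref{lem:tight}, that $Z$ is a laminate. Its mean is $z^k$, and $f$ vanishes both on $\cK$ and at $z^k$. This contradicts Lem.~\ref{lem:reject}. The theorem now follows from Lem.~\ref{lem:map}.
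\end{IEEEproof}

Both questions are decidable if the players can speak simultaneously, since they then concern the semi-algebraic set $\cM$. The undecidability is thus caused by the need to take turns. We do not know whether the payoff question is decidable for three, four or five players, or whether Thm.~\ref{thm:three} remains true for games with finitely many Nash equilibria.

\begin{thebibliography}{99}

\bibitem{DHR} Y.~Dodis, S.~Halevi, and T.~Rabin, ``A cryptographic solution to a game theoretic problem,'' in \emph{Proc. CRYPTO}, 2000, pp. 112--130.

\bibitem{Barany} I.~B\'ar\'any, ``Fair distribution protocols or how the players replace fortune,'' \emph{Math. Oper. Res.}, vol.~17, no.~2, pp. 327--340, 1992.

\bibitem{ADGH} I.~Abraham, D.~Dolev, R.~Gonen, and J.~Y. Halpern, ``Distributed computing meets game theory: Robust mechanisms for rational secret sharing and multiparty computation,'' in \emph{Proc. ACM PODC}, 2006, pp. 53--62.

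\bibitem{Kuwahara} K.~Kuwahara, ``When communication design substitutes for information design,'' arXiv:2612.44555, 2026.

\bibitem{WRI} Y.~Wang, S.~Rane, and P.~Ishwar, ``On unconditionally secure multiparty computation for realizing correlated equilibria in games,'' arXiv:1311.1490, 2013.

\bibitem{AH03} R.~J. Aumann and S.~Hart, ``Long cheap talk,'' \emph{Econometrica}, vol.~71, no.~6, pp. 1619--1660, 2003.

\bibitem{UW} M.~Ummels and D.~Wojtczak, ``The complexity of Nash equilibria in stochastic multiplayer games,'' \emph{Log. Methods Comput. Sci.}, vol.~7, no.~3, 2011.

\bibitem{AH86} R.~J. Aumann and S.~Hart, ``Bi-convexity and bi-martingales,'' \emph{Israel J. Math.}, vol.~54, pp. 159--180, 1986.

\bibitem{Tartar} L.~Tartar, ``Compensated compactness and applications to partial differential equations,'' in \emph{Nonlinear Analysis and Mechanics: Heriot-Watt Symposium, Vol.~IV}. Pitman, 1979, pp. 136--212.

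\bibitem{Pedregal} P.~Pedregal, ``Laminates and microstructure,'' \emph{European J. Appl. Math.}, vol.~4, pp. 121--149, 1993.

\bibitem{MP} J.~Matou\v{s}ek and P.~Plech\'a\v{c}, ``On functional separately convex hulls,'' \emph{Discrete Comput. Geom.}, vol.~19, pp. 105--130, 1998.

\bibitem{BKMN} S.~Basu, H.~Amini Khorasgani, H.~K. Maji, and H.~H. Nguyen, ``Solving polynomial inequalities over spaces of convex sets and applications,'' arXiv:2608.07794, 2026.

\bibitem{PSSZ} R.~Paes Leme, J.~Schneider, H.~Shang, and S.~Zheng, ``Bayesian conversations,'' arXiv:2307.08827.

\bibitem{Datta} R.~S. Datta, ``Universality of Nash equilibria,'' \emph{Math. Oper. Res.}, vol.~28, no.~3, pp. 424--432, 2003.

\bibitem{Conway} J.~H. Conway, ``Unpredictable iterations,'' in \emph{Proc. Number Theory Conf.}, Univ. of Colorado, Boulder, 1972, pp. 49--52.

\bibitem{KPS} O.~Kurganskyy, I.~Potapov, and F.~Sancho-Caparrini, ``Reachability problems in low-dimensional iterative maps,'' \emph{Int. J. Found. Comput. Sci.}, vol.~19, no.~4, pp. 935--951, 2008.

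\bibitem{Tarski} A.~Tarski, \emph{A Decision Method for Elementary Algebra and Geometry}, 2nd~ed. Univ. of California Press, 1951.

\bibitem{Burkholder} D.~L. Burkholder, ``Martingale transforms,'' \emph{Ann. Math. Statist.}, vol.~37, no.~6, pp. 1494--1504, 1966.

\end{thebibliography}

\end{document}
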